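# Provable Power and Limitations of Tuned Schedules for Tempered Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its proposal is fixed, Langevin dynamics with geometric tempering has one free ingredient: the schedule, a non-decreasing scalar function of time. For strongly log-concave targets, Chehab, Korba, Stromme and Vacher minimize their convergence bound over schedules in closed form. We study what the best schedule can achieve on other targets, and what it costs to compete with it. We construct smooth, nearly Gaussian targets on $\mathbb R^d$ which the right schedule samples in time $d^2$ from the standard Gaussian proposal, while every algorithm that is not given this schedule needs $e^{\Omega(d)}$ queries to the log density and its gradient. More generally, for $\sqrt d\log^2 d\le T\le d^2$, a schedule of length $T$ can replace $\exp(\Omega((dT)^{1/3}))$ queries. Our upper bounds use a random schedule that does not depend on the target. They show that, for nearly Gaussian targets, this exponent is optimal up to a factor $(\log d)^{1/3}$.

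## 1 Introduction

Many problems in statistics and machine learning require samples from a density $\pi$ that can be evaluated only up to a constant. Langevin dynamics needs nothing more than the score $\nabla\log\pi$, but it can remain in a local mode for a very long time. A common remedy is geometric tempering. One starts from a simple proposal $\nu$ and follows the score of $\mu_\lambda\propto\nu^{1-\lambda}\pi^\lambda$, while a schedule raises $\lambda$ to $1$.

Chehab et al. (2025) bound the error of this dynamics using the log-Sobolev constants of the $\mu_\lambda$. When $\nu$ and $\pi$ are strongly log-concave, they find the schedule that minimizes their bound, and it depends on just two convexity constants (their Proposition 6). They also exhibit a bimodal target on which every schedule takes exponential time (their Theorem 8).

Between these cases lie the targets on which some schedule is fast but no formula for it is known. One may hope to extend their Proposition 6 to a rule that finds a good schedule whenever one exists. Failing that, one may hope for some other algorithm that does as well as the best schedule. We show that both hopes fail, and we determine by how much.

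**Contributions.** We measure the value of a schedule by the number of queries needed to do without it.

1. Theorem 1 shows that one random schedule competes with all schedules on all targets. If some schedule of length $T$ reaches a set with constant probability, the random one reaches it with probability at least $\exp(-O(1+(G^2T)^{1/3}))$, where $G$ bounds $\nabla\log(\pi/\nu)$. Theorem 2 turns this into a sampler for nearly Gaussian targets.

2. Our main result, Theorem 3, constructs nearly Gaussian targets with dimension-free smoothness on which a tuned schedule converges in time $T$. Any algorithm needs $\exp(\Omega((dT)^{1/3}))$ queries to sample them, or to find a schedule that samples them in polynomial time.

3. Corollary 4 combines the two. Under the promise that some schedule of length $T$ succeeds, sampling a nearly Gaussian target has query complexity $\exp(\widetilde\Theta((dT)^{1/3}))$ throughout the range $\sqrt d\log^2d\le T\le d^2$.

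**Organization.** Section 2 gives background. Section 3 states the upper bounds and Section 4 the lower bound. All proofs are in the Appendix.

**Related work.** Further convergence bounds for Langevin dynamics with moving targets are due to Guo et al. (2025), Habring and Zach (2026) and Xin et al. (2026). Crucinio and Pathiraja (2026) give a bound for strongly log-concave pairs that is minimized by not tempering. They also prove that tempering never accelerates the Fisher–Rao flow. In optimization, annealed dynamics can be much faster than un-annealed dynamics (Wegener, 2005; Ozgul et al., 2026). Our separation is between a tuned schedule and all algorithms.

Exponential query lower bounds for non-log-concave sampling were proved by Ge et al. (2018) and sharpened by He and Zhang (2025). We use their device of hiding the mass in one of many places. The new requirement is that a monotone scalar function must be able to steer the dynamics to each of these places.

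The closest work is that of Blum et al. (2021), on simulated annealing over finite graphs. They show that learning a cooling schedule of length $n$ takes between $\widetilde\Omega(n^{1/3})$ and $\widetilde O(n^{1/2})$ training instances. The idea of testing a temperature precisely with a long random walk appears there, and so does the exponent $1/3$. We count queries to a single target, and we require convergence in total variation. Our mechanism must also be realized by one smooth potential acting against a fixed Gaussian proposal. Its chain of successively activated coordinates resembles the hard functions of Carmon et al. (2020). Our upper bound averages over a net, as in Yang and Barron (1999).

**Notation.** We write $\mathrm{TV}$ for the total variation distance and $\mathrm{KL}(p,q)=\int\log(dp/dq)\,dp$. The letters $c,C$ denote positive universal constants that may change between lines, and $\lesssim$ hides such a constant. Except in Theorem 1, the dimension $d$ is larger than a universal constant. Second derivatives of functions with Lipschitz gradient are understood almost everywhere.

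## 2 Background

**Tempered Langevin dynamics.** Write $\pi\propto\nu e^U$. A *schedule of length $T$* is a non-decreasing function $\lambda:[0,T]\to[0,1]$. We denote by $p_t^\lambda$ the law at time $t$ of
$$
dX_t=\big(\nabla\log\nu(X_t)+\lambda_t\nabla U(X_t)\big)dt+\sqrt2\,dW_t,\qquad X_0\sim\nu. \tag{1}
$$
The *tempered unadjusted Langevin algorithm* (tempered ULA) is the Euler scheme for (1), with $\lambda$ averaged over each step.

**Targets and queries.** Except in Theorem 1, the proposal is $\nu=\mathcal N(0,I_d)$. Fix a sufficiently large universal constant $L$. We call a target

- *regular* if $\nabla U$ is $L$-Lipschitz and $\|\nabla U\|\le L\sqrt{d\log d}$ everywhere;
- *nearly Gaussian* if $\mathrm{TV}(\pi,\mathcal N(\theta,I_d))\le d^{-2}$ for some unknown $\theta\in\mathbb R^d$.

Regular targets satisfy the Lipschitz and dissipativity assumptions of Chehab et al., and the constant $A$ in their Theorem 1 is then $O(d\log d)$.

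A *query* at $x$ returns $U(x)$ and $\nabla U(x)$. Algorithms may be randomized and adaptive, and computation between queries is free.

**Two standard facts.** Consider two diffusions with the same initial law, noise $\sqrt2\,dW_t$, and drifts $b,b'$ that are Lipschitz functions of the past trajectory. Girsanov's theorem bounds the divergence between their laws at time $T$ (Liptser and Shiryaev, 2001, Chapter 7):
$$
\mathrm{KL}(p_T,p'_T)\le\frac14\,\mathbb E\int_0^T\|b_t(X)-b'_t(X)\|^2dt, \tag{2}
$$
where $X$ is the first diffusion.

Monotone functions with values in $[0,1]$ have $L^2$ metric entropy $O(1/\epsilon)$ at scale $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Thus, for each $k\ge1$, there is a set $\Lambda_k$ of schedules of length $T$ such that
$$
\log|\Lambda_k|\le Ck,\qquad \min_{\lambda'\in\Lambda_k}\int_0^T(\lambda_t-\lambda'_t)^2dt\le\frac T{k^2}\quad\text{for every schedule }\lambda. \tag{3}
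$$

## 3 Competing with the best schedule

Our first result allows any proposal and needs no functional inequality.

**Theorem 1 (Random schedule).** *Let $G,T>0$ and $k=1+(G^2T)^{1/3}$. Suppose that $\nu$ and $\pi$ have Lipschitz scores. Let $\bar p_T$ be the law of $X_T$ when the schedule is drawn uniformly from $\Lambda_k$. If $\lambda$ is a schedule along which $\mathbb E\|\nabla U(X_t)\|^2\le G^2$ for all $t\le T$, then*
$$
\mathrm{KL}(p_T^\lambda,\bar p_T)\le Ck .
$$
*In particular, every Borel set $E$ with $p_T^\lambda(E)\ge1/4$ satisfies $\bar p_T(E)\ge e^{-Ck}$.*

The proof is in Appendix A.1. There we also check that, under the assumptions of Chehab et al., one may take $G^2=(L_\nu+L_\pi)A$ for every schedule. Here $L_\nu$ and $L_\pi$ are the Lipschitz constants of the scores.

So about $e^{Ck}$ independent runs visit any region that the best schedule finds. To sample, one must also weigh the regions visited. For nearly Gaussian targets this can be done at the same cost.

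**Theorem 2 (Sampling without the schedule).** *Let $1\le T\le d^2$. There is an algorithm that makes at most $\exp(C(dT\log d)^{1/3})$ queries and has the following guarantee. If $\pi$ is regular and nearly Gaussian, and $\mathrm{TV}(p_T^\lambda,\pi)\le1/2$ for some schedule $\lambda$, then the law of the output is within $Cd^{-1/2}$ of $\pi$ in total variation.*

The proof is in Appendix A.2.

## 4 Exponential advantage of a tuned schedule

**Setup.** A *$(Q,T')$-procedure* first makes at most $Q$ queries. It then chooses a starting point and a measurable function $\lambda:[0,T']\to[0,1]$, which need not be monotone. Finally, it runs the diffusion (1) exactly for time $T'$ and outputs the endpoint.

With $T'=0$, this describes an arbitrary sampler that makes $Q$ queries. That includes discretized annealing along any path and from any proposal, parallel tempering, and sequential Monte Carlo. With $T'>0$, it describes an arbitrary query-based rule for tuning the schedule.

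**Theorem 3 (Main result).** *Let $\sqrt d\log^2d\le T\le d^2$ and $K=\lfloor10^{-5}(dT)^{1/3}\rfloor$. There are regular, nearly Gaussian targets $\pi_\sigma$, indexed by $\sigma\in\{0,1\}^K$, with the following properties.*

1. *For each $\sigma$ there is a schedule $\lambda^\sigma$ of length $T$, taking $K+2$ values and ending at $1$, such that*
$$\mathrm{TV}(p_T^{\lambda^\sigma},\pi_\sigma)\le d^{-2}.$$
2. *For every $(Q,T')$-procedure, the law $p_\sigma$ of its output on the target $\pi_\sigma$ satisfies*
$$2^{-K}\sum_\sigma\mathrm{TV}(p_\sigma,\pi_\sigma)\ge1-d^{-2}-(1+Q+T')\,e^{-K/9}.$$

The proof is in Appendix B. At $T=d^2$, the tuned dynamics converges in quadratic time. On most of the same targets, vanilla Langevin dynamics needs time $e^{\Omega(d)}$, and so does any schedule chosen with polynomially many queries. The advantage persists in discrete time: by (4) below, $d^6$ steps of tempered ULA with the schedule $\lambda^\sigma$ have error $o(1)$.

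**The construction.** One coordinate serves as a thermometer. It has a long interval on which its drift is proportional to the difference between $\lambda$ and a threshold. Another $3K$ coordinates are bistable switches, and their states set the threshold.

At stage $j$, the schedule makes a small or a large jump, according to $\sigma_j$, and the thermometer starts to move right. Partway along, it flips a switch that raises the threshold. After a small jump, this is enough to turn the thermometer back. After a large jump, it continues until it flips a second switch, which records a one and raises the threshold again. On its return it flips a third switch, which opens the next stage.

After $K$ stages, the word $\sigma$ is written in the position of the particle. This mechanism is the same for all the targets. They differ only by a deep well, which is invisible unless three quarters of the recorded bits are correct.

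The exponent has a simple explanation. Up to logarithms, a jump of size $1/K$ changes the drift by $\sqrt d/K$. Over a stage of length $T/K$, this change exceeds the noise when $(d/K^2)(T/K)\gtrsim1$, that is, when $K^3\lesssim dT$.

**Query complexity.** Consider the regular, nearly Gaussian targets for which some schedule of length $T$ achieves $\mathrm{TV}(p_T^\lambda,\pi)\le1/2$. Let $Q(d,T)$ be the least number of queries with which one algorithm samples all of them to within $1/10$ in total variation. Theorem 2, and Theorem 3 with $T'=0$, give the following.

**Corollary 4.** *For $\sqrt d\log^2d\le T\le d^2$,*
$$
c\,(dT)^{1/3}\le\log Q(d,T)\le C\,(dT\log d)^{1/3}.
$$

There is little to gain beyond $T=d^2$, because the general algorithm of He and Zhang (2025) samples regular targets with $\exp(O(d\log\log d))$ queries.

## 5 Conclusion

A tuned geometric tempering can be exponentially faster than every algorithm that has only query access to the target. Consequently, the closed-form schedule of Chehab et al. has no query-efficient extension that competes with the best schedule under their general assumptions. For nearly Gaussian targets, we determined the size of this advantage up to a factor $(\log d)^{1/3}$ in the exponent.

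Several questions remain. We do not know the correct exponent for $T\ll\sqrt d$. For targets that are not nearly Gaussian, Theorem 1 locates the mass but does not give a sampler, and sampling may cost more. Finally, our targets are designed for the purpose, and it would be interesting to know whether natural models show a similar sensitivity to the schedule.

# Appendix

## A Upper bounds

### A.1 Proof of Theorem 1

Choose $\lambda'\in\Lambda_k$ as in (3). Since $\bar p_T\ge p_T^{\lambda'}/|\Lambda_k|$, inequality (2) gives
$$
\mathrm{KL}(p_T^\lambda,\bar p_T)\le\log|\Lambda_k|+\mathrm{KL}(p_T^\lambda,p_T^{\lambda'})\le Ck+\frac{G^2T}{4k^2}\lesssim k .
$$
The data processing inequality for the indicator of $E$ gives
$$p_T^\lambda(E)\log\frac1{\bar p_T(E)}\le\mathrm{KL}(p_T^\lambda,\bar p_T)+\log2,$$
which proves the second claim. ∎

We now check the value of $G$ stated after the theorem. Let $D=(d+b_\nu+b_\pi)/(a_\nu\wedge a_\pi)$, in terms of the dissipativity constants of Chehab et al. Their Appendix A.4 shows that each score vanishes at a point of norm at most $\sqrt D$, and that $\mathbb E\|X_t\|^2\le\mathbb E\|X_0\|^2+D$. Hence $\|\nabla U(x)\|\le(L_\nu+L_\pi)(\|x\|+\sqrt D)$, and
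$$
\mathbb E\|\nabla U(X_t)\|^2\le2(L_\nu+L_\pi)^2\big(\mathbb E\|X_0\|^2+2D\big)=(L_\nu+L_\pi)A .
$$

### A.2 Proof of Theorem 2

Put $G=L\sqrt{d\log d}$ and $k=1+(G^2T)^{1/3}$. Let $\gamma=\mathcal N(\theta,I_d)$ satisfy $\mathrm{TV}(\pi,\gamma)\le d^{-2}$.

**Step 1: discretization.** Let $\hat p_T^{\lambda'}$ be the output law of tempered ULA with schedule $\lambda'$ and step $h=T/d^6$. As in Dalalyan (2017), this is the law at time $T$ of the diffusion with drift $-X_{t_-}+\lambda'_t\nabla U(X_{t_-})$, where $t_-=h\lfloor t/h\rfloor$.

The solution of (1) is a stationary Ornstein–Uhlenbeck process plus a term of norm at most $G$. Therefore $\mathbb E\|X_t-X_{t_-}\|^2\lesssim hd\log d$. Since $hT\le d^{-2}$, inequality (2) gives
$$
\mathrm{KL}(p_T^\lambda,\hat p_T^{\lambda'})\le\frac{G^2}2\int_0^T(\lambda_t-\lambda_t')^2dt+\frac{C\log d}d . \tag{4}
$$
The proof of Theorem 1 thus applies to tempered ULA as well.

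**Step 2: the gradient at a typical point reveals $\theta$.** Let $f=\log(\pi/\gamma)$, so that $\nabla f=\nabla U-\theta$ is $L$-Lipschitz. Since $\mathbb E_\gamma|e^f-1|\le2d^{-2}$, we have $\gamma(|f|>Cd^{-2})\le0.01$.

Take independent $X\sim\gamma$ and $Z\sim\mathcal N(0,I_d)$, and set
$$X'=\theta+\sqrt{1-\epsilon^2}\,(X-\theta)+\epsilon Z,\qquad\epsilon=d^{-3/2}.$$
Then $X'\sim\gamma$ and $\mathbb E\|X'-X\|^2\le2d^{-2}$. By Taylor's formula and Markov's inequality, with probability at least $0.97$,
$$
|\langle\nabla f(X),X'-X\rangle|\le|f(X)|+|f(X')|+\tfrac L2\|X'-X\|^2\le Cd^{-2}.
$$
Given $X$, this inner product is Gaussian with standard deviation $\epsilon\|\nabla f(X)\|$. Its absolute value is at least half its standard deviation with probability at least $1/2$. It follows that the set
$$E=\{x:\|\nabla U(x)-\theta\|\le Cd^{-1/2}\}$$
has $\gamma(E)\ge0.94$. In particular, $p_T^\lambda(E)\ge1/4$ for the promised schedule $\lambda$.

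**Step 3: the algorithm.** Run tempered ULA $n=\lceil de^{Ck}\rceil$ times, with independent uniform schedules from $\Lambda_k$. By Steps 1 and 2, one of the outputs $x_1,\dots,x_n$ lies in $E$, except with probability $e^{-d}$. Condition on outputs with this property, and define
$$\varrho=\frac1n\sum_{i=1}^n\mathcal N(\nabla U(x_i),I_d).$$
Draw $nd$ independent points $Z_j$ from $\varrho$. Return one of them with probability proportional to $w(Z_j)$, where $w=\pi/\varrho$. This needs $\pi$ only up to a constant.

We bound the error by truncating the weights, as in Chatterjee and Diaconis (2018). One component $\gamma'$ of $\varrho$ has $\mathrm{TV}(\pi,\gamma')\lesssim d^{-1/2}$, so
$$\pi(w>2n)\le\pi(\pi>2\gamma')\le2\,\mathrm{TV}(\pi,\gamma')\lesssim d^{-1/2}.$$
The random measure $(nd)^{-1}\sum_jw(Z_j)\delta_{Z_j}$ has expectation $\pi$. Let $\bar w$ be its total mass. After division by $\bar w$, its expectation is the law of the output. The error is therefore at most $\mathbb E|\bar w-1|$. Splitting $w$ at the level $2n$ gives
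$$
\mathbb E|\bar w-1|\le2\pi(w>2n)+\sqrt{\frac{2n}{nd}}\lesssim d^{-1/2}.
$$
The number of queries is $n(d^6+1+d)\le\exp(C(dT\log d)^{1/3})$. ∎

## B Lower bound

Appendix B.1 defines the targets and schedules. Appendix B.2 derives Theorem 3 from two propositions, which are proved in Appendices B.3 and B.4.

### B.1 The targets and their schedules

**Scales.** Set
$$
r=300\sqrt{\log d},\quad m=r\sqrt d,\quad s=\frac m{\sqrt K},\quad\ell=\frac{800Kr^2}m,\quad\tau=\frac{\ell^2}{r^2}=\frac{800^2K^2}d .
$$
Uniformly over the allowed range of $T$,
$$
s\ge300r,\qquad12\ell\le m/8,\qquad33K\tau\le T,\qquad\tau/\log d\to\infty .
$$

**Coordinates.** The thermometer is $x_0$, and we write $y=(x_0-m)/\ell$. The switches are the coordinates $x_i$ with $i\in\{\mathsf a_j,\mathsf b_j,\mathsf c_j:1\le j\le K\}$. We call $j$ the *stage* of the switch. The potential does not depend on the remaining $d-3K-1$ coordinates.

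Given $\sigma$, the switches $\mathsf b_j$ with $\sigma_j=0$ are *unwanted*. All other switches are *wanted*.

**Functions of one variable.** Let $S(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le S'\le3/2$, and $S(u)\ge u^2$ on $[0,1]$. Let $\mathrm{cl}(u)$ be the projection of $u$ onto $[m,m+12\ell]$. Define
$$
q(u)=\int_0^u\mathrm{cl}(v)\,S(v/m+2)\,S(6-v/m)\,dv,\qquad\phi(u)=40\int_0^u\min\{(v-r)_+,4s\}\,dv,
$$
$$
\chi(u)=S\Big(\frac us-3\Big),\qquad\xi(u)=S\Big(\frac{u-r}s\Big),\qquad\psi(u)=S\Big(\frac{3r-u}{5r}\Big),
$$
$$
\Sigma(u)=\int_0^u\min\{1,(3-v)_+\}\,dv,\qquad\Phi(u)=(4u-3)_+^2 .
$$
We have $|q|\le7m^2$, and $q'=\mathrm{cl}$ on $[-m,5m]$. Also $0\le\Sigma\le5/2$ on $[0,\infty)$, and $\Sigma'=1$ on $[0,2]$.

**Interactions.** Each type of switch has a zone of the thermometer, and each switch has a gate:
$$
\zeta_{\mathsf a}=S(y-4),\qquad\zeta_{\mathsf b}=S(y-8),\qquad\zeta_{\mathsf c}=S(2-y),
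$$
$$
g_{\mathsf a_j}=\chi(x_{\mathsf c_{j-1}}),\qquad g_{\mathsf b_j}=\chi(x_{\mathsf a_j})\big(1-\chi(x_{\mathsf c_j})\big),\qquad g_{\mathsf c_j}=\chi(x_{\mathsf a_j}),
$$
with the convention $g_{\mathsf a_1}=1$. For $\kappa\in\{\mathsf a,\mathsf b,\mathsf c\}$, the *activation* of the switch $i=\kappa_j$ is $\alpha_i=\zeta_\kappa g_i$. Put
$$
\Gamma_\kappa=\sum_jg_{\kappa_j}\psi(x_{\kappa_j}),\qquad N=\sum_j\big(\chi(x_{\mathsf a_j})+\chi(x_{\mathsf b_j})\big),
$$
$$
M_\sigma=\frac1K\sum_j\Big(\sigma_j\,\xi(x_{\mathsf b_j})+(1-\sigma_j)\big(1-\xi(x_{\mathsf b_j})\big)\Big).
$$
Thus $N$ counts the flipped switches that raise the threshold, and $M_\sigma$ is the fraction of correctly recorded bits.

**Targets.** Let $\pi_\sigma\propto\nu e^{U_\sigma}$, where
$$
U_*=\Big(4-\frac NK\Big)q(x_0)+\sum_i\phi(x_i)-100r^2\sum_\kappa\zeta_\kappa\,\Sigma(\Gamma_\kappa),\qquad U_\sigma=U_*+13000\,m^2\,\Phi(M_\sigma).
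$$
The sum over $i$ runs over the switches.

**Schedules.** Let $t_0=0$, and $t_j=K\tau+30(j-1)\tau$ for $1\le j\le K+1$. For $0\le j\le K$, set
$$
n_j=\sum_{i=1}^j(1+\sigma_i)-\frac12,\qquad\lambda_t^\sigma=\frac1{4-n_j/K}\quad\text{for }t\in[t_j,t_{j+1}).
$$
These values increase with $j$ and lie in $[1/5,1/2]$. Set $\lambda^\sigma_t=1$ on $[t_{K+1},T]$, where $t_{K+1}=31K\tau$.

**The final region.** Let $R_\sigma$ be the set on which
$$
3m/2\le x_0\le5m,\qquad x_i\ge5s\ \text{ for wanted }i,\qquad x_i\le r\ \text{ for unwanted }i .
$$
When the switches satisfy these constraints, all $\Gamma_\kappa$ vanish, $M_\sigma=1$, and $N$ is a constant in $[K,2K]$. In that case
$$
\partial_0\log\pi_\sigma=\Big(4-\frac NK\Big)q'(x_0)-x_0\ \begin{cases}\ge m/4,&x_0\le7m/4,\\ \le-m/2,&x_0\ge4m.\end{cases} \tag{5}
$$
On $R_\sigma$ the function $U_\sigma$ is affine. Its gradient $\theta$ has $\theta_0\in[2m,27m/8]$, has $\theta_i=160s$ for wanted $i$, and vanishes in the other coordinates.

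**Forces on a switch.** For $i=\kappa_j$, differentiation gives
$$
\partial_iU_\sigma=\phi'(x_i)+100r^2\alpha_i\,\Sigma'(\Gamma_\kappa)\,|\psi'(x_i)|+\chi'(x_i)J_i+\xi'(x_i)J_i'. \tag{6}
$$
The coefficient $J_i$ comes from $N$ and from the gates that contain $x_i$, of which there are at most two. Hence $|J_i|\le7s^2+200r^2\le8s^2$. The coefficient $J'_i$ comes from $\Phi(M_\sigma)$, and it is non-negative if $i$ is wanted.

The term $\chi'J_i$ has size at most $12s$. It is supported in $[3s,4s]$, where $\phi'\ge80s$. Therefore
$$
\partial_iU_\sigma\ge\tfrac12\phi'(x_i)+100r^2\alpha_i\,\Sigma'(\Gamma_\kappa)\,|\psi'(x_i)|\qquad\text{for wanted }i. \tag{7}
$$

### B.2 Proof of Theorem 3

**Proposition 5 (Facts about the targets).** *Each $\pi_\sigma$ is regular, and $\pi_\sigma(R_\sigma)\ge1-d^{-3}$.*

**Proposition 6 (The schedule writes $\sigma$).** *Run (1) with target $\pi_\sigma$ and schedule $\lambda^\sigma$. With probability at least $1-d^{-3}$, we have $X_t\in R_\sigma$ for all $t\in[32K\tau,T]$.*

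**Step 1: the targets are nearly Gaussian.** Let $\gamma=\mathcal N(\theta,I_d)$. The point $\theta$ lies in $R_\sigma$, at distance at least $r$ from each face, so $\gamma(R_\sigma)\ge1-d^{-3}$. The measures $\gamma$ and $\pi_\sigma$ have the same conditional law on $R_\sigma$. By Proposition 5, $\mathrm{TV}(\pi_\sigma,\gamma)\le2d^{-3}$.

**Step 2: the tuned dynamics converges.** From time $32K\tau$, let $\tilde X$ solve
$$d\tilde X_t=(\theta-\tilde X_t)dt+\sqrt2\,dW_t,\qquad\tilde X_{32K\tau}=X_{32K\tau}.$$
On the event of Proposition 6, $X$ solves the same equation, so $\tilde X_T=X_T$.

The process $\tilde X$ has invariant law $\gamma$ and runs for time at least $\tau$. Over that time, its transition laws from two points $x,x'$ differ by at most $e^{-\tau}\|x-x'\|$ in total variation. Both $X_{32K\tau}$ and a sample from $\gamma$ have expected norm $O(m)$. Hence
$$
\mathrm{TV}(p_T^{\lambda^\sigma},\pi_\sigma)\le d^{-3}+Cme^{-\tau}+2d^{-3}\le d^{-2}.
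$$

**Step 3: every procedure fails.** Let $H_\sigma=\{M_\sigma\ge3/4\}$. This closed set contains $R_\sigma$, and $U_\sigma=U_*$ outside it.

Draw $\sigma$ uniformly. Run the procedure on $U_*$ and on $U_\sigma$, with the same randomness and the same Brownian motion. The run on $U_*$ is independent of $\sigma$. If its queries and its diffusion path avoid $H_\sigma$, then the two runs coincide, and their output lies outside $R_\sigma$.

Put $F_\sigma=\exp(KM_\sigma-K/2)$, so that $F_\sigma\ge e^{K/4}$ on $H_\sigma$. For fixed $x$, the variable $KM_\sigma(x)$ is a sum of $K$ independent terms in $[0,1]$, each with mean $1/2$. Hoeffding's lemma gives
$$\mathbb E_\sigma F_\sigma(x)\le e^{K/8}.$$
Each query of the run on $U_*$ therefore lies in $H_\sigma$ with probability at most $e^{-K/8}$.

Now consider the diffusion of that run, and let $\mathcal L_t$ be its generator. We have $|\xi'|\lesssim1/s$ and $|\xi''|\lesssim1/s^2$. By (6) without its last term, the drift of $x_{\mathsf b_j}$ is $O(s)$ on the support of $\xi'$. Hence $|\mathcal L_tF_\sigma|\le CKF_\sigma$.

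Itô's formula applies because $F_\sigma$ has a bounded Lipschitz gradient. Stopping at the hitting time of $H_\sigma$ gives
$$
\mathbb P(\text{the path meets }H_\sigma)\le e^{-K/4}\Big(\mathbb EF_\sigma(X_0)+CK\int_0^{T'}\mathbb EF_\sigma(X_t)\,dt\Big)\le(1+CKT')\,e^{-K/8}.
$$
Since $K$ is large, $\mathbb E_\sigma\,p_\sigma(R_\sigma)\le(1+Q+T')e^{-K/9}$. Together with $\pi_\sigma(R_\sigma)\ge1-d^{-3}$, this proves part 2. ∎

### B.3 Proof of Proposition 5

**Step 1: regularity.** The functions $N/K$ and $M_\sigma$ are bounded. Since $Ks^2=m^2$, their gradients have norm $O(1/m)$, and their Hessians, which are diagonal, have operator norm $O(1/m^2)$. Also $|q|\lesssim m^2$, $|q'|\lesssim m$ and $|q''|\lesssim1$. So $(4-N/K)q$ and $m^2\Phi(M_\sigma)$ have gradient $O(m)$ and Hessian $O(1)$. The same holds for $\sum_i\phi(x_i)$, because $\sqrt K\,|\phi'|\lesssim m$ and $|\phi''|\le40$.

For fixed $\kappa$, the summands of $\Gamma_\kappa$ depend on disjoint blocks of at most three coordinates. Thus $\|\nabla^2\Gamma_\kappa\|\lesssim r^{-2}$. A non-negative function $\Gamma$ with $B$-Lipschitz gradient satisfies $\|\nabla\Gamma\|^2\le2B\Gamma$. Hence $\|\nabla\Gamma_\kappa\|\lesssim1/r$ wherever $\Gamma_\kappa\le3$, and elsewhere $\Sigma(\Gamma_\kappa)$ is constant.

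It follows that $\Sigma(\Gamma_\kappa)$ is bounded, with gradient $O(1/r)$ and Hessian $O(1/r^2)$. The same is true of $\zeta_\kappa$, because $\ell\ge r$. The last term of $U_*$ therefore has gradient $O(r)$ and Hessian $O(1)$. Since $m=300\sqrt{d\log d}$, the target is regular.

**Step 2: wanted switches.** We use the following observation. If a log density $h$ on $\mathbb R$ satisfies $h(u+w)-h(u)\ge\Delta$ for all $u$ in some set, with $w$ fixed, then that set has mass at most $e^{-\Delta}$.

Let $h$ be the log density of a wanted switch under $\pi_\sigma$, given all other coordinates. By (7),
$$
h(u+20s)-h(u)\ge-20su-200s^2+\tfrac12\big(\phi(u+20s)-\phi(u)\big).
$$
If $u\le-11s$, the right side is at least $20s^2$. If $-11s\le u\le5s$, then $[u,u+20s]$ contains $[5s,9s]$, on which $\phi'=160s$. The right side is then at least $-300s^2+320s^2$. Therefore $\pi_\sigma(x_i<5s)\le e^{-20s^2}$.

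**Step 3: unwanted switches.** Condition on all coordinates other than the unwanted switches, and suppose that every wanted switch is at least $5s$. Then all $\Gamma_\kappa$ vanish. Since $\Phi(u)\le u$ on $[0,1]$ and $\Phi(1)=1$,
$$
U_\sigma\le\text{const}+\sum_{i\text{ unwanted}}\omega(x_i),\qquad\omega=\phi+7s^2\chi-13000s^2\xi .
$$
When all unwanted switches are at most $r$, equality holds and each $\omega(x_i)$ is zero.

On $[r,r+s]$ we have $\omega(u)\le20(u-r)^2-13000(u-r)^2\le0$. For $u>r+s$ we have $\omega(u)\le160su-12993s^2$. For a standard normal variable $Z$, this gives
$$
\mathbb E\big[e^{\omega(Z)};Z>r\big]\le e^{-r^2/2}+e^{(12800-12993)s^2}\le2e^{-r^2/2}.
$$
Since $\mathbb P(Z\le r)\ge1/2$, the conditional probability that all unwanted switches are at most $r$ is at least
$$(1+4e^{-r^2/2})^{-K}\ge1-4Ke^{-r^2/2}.$$

**Step 4: the thermometer.** Condition on switches that satisfy the constraints of $R_\sigma$. Apply the observation of Step 2 using (5), with $w=m/4$ and with $w=-m$. The event $x_0\notin[3m/2,5m]$ then has probability at most $2e^{-m^2/16}$.

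The errors in Steps 2 to 4 sum to less than $d^{-3}$. ∎

### B.4 Proof of Proposition 6

We restrict to one event on which the noise is small. The rest of the argument is deterministic and rests on the following comparison.

**Lemma 7.** *Let $z$ be a continuous path on $[u_0,u_1]$ with*
$$z_t-z_u=\int_u^t\beta_{t'}\,dt'+w_t-w_u,\qquad|w_t-w_u|\le\frac{1+t-u}{10}\quad(u\le t). \tag{8}$$
*Let $v\ge0$. Suppose that $\beta_t\ge v+0.1$ whenever $z_t\in[z_-,z_+]$, and that $\min\{z_{u_0},z_+\}>z_-+0.1$. Then, on $[u_0,u_1]$,*
$$z_t\ge\min\{z_+,\,z_{u_0}+v(t-u_0)\}-0.1 .$$
*The mirror statement holds for negative drift.*

*Proof.* Take any $t$ up to the first time that $z=z_-$, and assume $z_t<z_+$. Let $u$ be the last time before $t$ at which $z\ge z_+$, or $u=u_0$ if there is none. On $(u,t)$ the path lies in $[z_-,z_+]$, so $z_t\ge z_u+v(t-u)-0.1$. This gives the bound at time $t$. The bound exceeds $z_-$, so the path never reaches $z_-$. ∎

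**Step 1: the noise.** We apply the lemma to each switch in the variable $z_i=x_i/r$. We also apply it to $y$, with time measured in units of $\tau$. In both cases the noise is $\sqrt2/r$ times a standard Brownian motion.

By the reflection principle, the oscillation of this noise on a unit interval exceeds $1/20$ with probability at most $2e^{-r^2/6400}\le2d^{-14}$. There are at most $2d^3$ pairs of a coordinate and an interval between consecutive integers to consider. So, with probability at least $1-d^{-3}$, inequality (8) holds for all these coordinates up to time $T$, and every coordinate of $X_0$ lies in $[-r/2,r/2]$. We work on this event from now on.

**Step 2: the switches.** Put $\delta=3\log d$. A switch *fires* when $z_i$ first reaches $4$. Until then, $\chi(x_i)=0$. It is *on* once $x_i$ has reached $6s$. A switch of type $\kappa$ is *armed* when $\alpha_i=1$ and $\Gamma_\kappa\le2$. We prove three facts.

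**(a)** *Always $z_i\ge-0.6$. If $\alpha_i=0$ throughout $[0,t]$, then $z_i\le0.6$ on $[0,t]$.*

By (6), on $[-1,1]$ the drift of $z_i$ is $-z_i$ plus a non-negative term that vanishes when $\alpha_i=0$. Apply Lemma 7 with $v=0$ on $[-1,-1/2]$, and its mirror on $[1/2,1]$.

**(b)** *A wanted switch is on within time $\delta$ of firing. From then on $x_i\ge5s$.*

Let $\rho=s/r\le\sqrt d$. By (7) and $\lambda\ge1/5$, the drift of $z_i$ on $[2,8\rho]$ is at least
$$-z_i+4\min\{z_i-1,4\rho\}\ge z_i .$$
Suppose that $z_i=h\in[4,6\rho]$ at some time, and apply Lemma 7 on $[h/2,8\rho]$ with $v=h/4$. It shows that $z_i\ge h-0.1$ at all later times, and that $z_i\ge1.2h$ one unit of time later. Iterating, $z_i$ reaches $6\rho$ within time $\lceil\log(1.5\rho)/\log1.2\rceil\le\delta$.

**(c)** *A wanted switch that stays armed for time $6$ has fired by the end of that time.*

On $[-r,2r]$ we have $100r^2|\psi'|\ge19r$. By (7), the drift of an armed switch is thus at least $-2+19/5\ge1$ for $z_i\in[-1,2]$. By the bound in (b), it is also at least $1$ on $[2,5]$. Apply Lemma 7 on $[-1,5]$ with $v=0.9$, using (a).

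**Step 3: the thermometer.** Let $t\in[t_j,t_{j+1})$ with $j\le K$, and let $x_0\in[-m,5m]$. We have $\lambda(4-N/K)-1=\lambda(n_j-N)/K$. So the drift of $y$, per time $\tau$, is
$$
\beta=\lambda\Big(800(n_j-N)\frac{\mathrm{cl}(x_0)}m-100\sum_\kappa\zeta_\kappa'(y)\,\Sigma(\Gamma_\kappa)\Big)-\tau(y-\bar y),
$$
where $\bar y$ is the projection of $y$ onto $[0,12]$. The functions $\zeta'_\kappa$ have disjoint supports, so the term containing them has size at most $375$. Also $1\le\mathrm{cl}/m\le9/8$ and $1/5\le\lambda\le1/2$. This gives three more facts.

**(d)** *If $n_j-N\ge1/2$ and $y\le12$, then $\beta\ge5$. If $n_j-N\le-1/2$ and $y\ge0$, then $\beta\le-5$.*

**(e)** *If $|n_j-N|\le2$ and $y\le-1/2$, then $\beta\ge\tau/2-1100\ge5$.*

**(f)** *While $|n_j-N|\le2$, a path that starts at $y\in[1,11]$ moves by at most $0.2$ in time $2\delta$.*

For (f), use $|\beta|\le1100$ on $[0,12]$, the noise bound (8), and $\delta/\tau\to0$.

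**Step 4: induction over the stages.** We prove the following for $1\le j\le K+1$.

> $(I_j)$ At time $t_j$, we have $|y|\le1$, and the wanted switches of stages less than $j$ are on. Every other switch has had zero activation throughout $[0,t_j]$.

*The initial interval.* On $[0,t_1]$, consider the times up to the first firing. There $n_0-N=-1/2$, and all gates except $g_{\mathsf a_1}$ vanish. Initially $-3m/(2\ell)\le y\le0$. By (d), (e) and Lemma 7,
$$\min\Big\{-\frac12,\ -\frac{3m}{2\ell}+\frac t\tau\Big\}-0.1\le y_t\le0.1 .$$
So $\zeta_{\mathsf a}=0$, and all activations vanish. By (a), no switch fires. Finally, $3m/(2\ell)=1200K/\tau\le K$, so $y_{t_1}\ge-0.6$. This proves $(I_1)$.

*Stage $j$.* Assume $(I_j)$, with $j\le K$. Call a switch *forbidden* if it is unwanted or its stage exceeds $j$. Let $t^*$ be the first firing time of a forbidden switch, or $t_{j+1}$ if that comes first. Until we show that $t^*=t_{j+1}$, all statements refer only to times in $[t_j,t^*]$.

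At these times, the only terms of the $\Gamma_\kappa$ that can be non-zero are those of $\mathsf a_j,\mathsf a_{j+1},\mathsf b_j$ and $\mathsf c_j$. So every $\Gamma_\kappa\le2$, and a switch is armed whenever its activation is $1$. Moreover,
$$
n_j-N=\tfrac12+\sigma_j-\chi(x_{\mathsf a_j})-\chi(x_{\mathsf b_j})\in\big[-\tfrac12,\tfrac32\big].
$$
Let $f$ be the firing time of $\mathsf a_j$ if $\sigma_j=0$, and of $\mathsf b_j$ if $\sigma_j=1$.

*Moving right.* Before time $f$ we have $n_j-N\ge1/2$. By (d) and Lemma 7 on $[-2,12]$,
$$
y_t\ge\min\{12,\ y_u+(t-u)/\tau\}-0.1\qquad(t_j\le u\le t\le f). \tag{9}
$$
By (a), the switch $\mathsf a_j$ cannot fire before $y$ has exceeded $4$. After that, (9) keeps $y\ge3.9$ until time $f$. Hence $\alpha_{\mathsf c_j}=0$ up to time $f$, and $\mathsf c_j$ has not fired.

If $y$ reaches $5.2$ before time $f$, then (9) keeps $\mathsf a_j$ armed until time $f$. By (b) and (c), it fires within time $6$ and is on within time $2\delta$. By (f), we have $y\le5.4$ during that time. There are now two cases.

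- Suppose $\sigma_j=0$. Then (9) gives $f\le t_j+7\tau$, and (f) gives $y\le5.4$ up to time $f+\delta$.
- Suppose $\sigma_j=1$. By (a), the switch $\mathsf b_j$ cannot fire before $y$ exceeds $8$, and by then $\mathsf a_j$ is on. If $y$ reaches $9.2$ before time $f$, then (9) keeps $\mathsf b_j$ armed, and it fires within time $6$. Hence $f\le t_j+11\tau$, and (f) gives $y\le9.4$ up to time $f+\delta$.

In both cases, (f) gives $y\ge3.7$ on $[f,f+\delta]$. So $\alpha_{\mathsf c_j}=0$ up to time $f+\delta$.

*Moving left.* From time $f+\delta$ on, (b) gives $n_j-N=-1/2$. By (d) and the mirror of Lemma 7 on $[0,12]$,
$$
y_t\le\max\{0,\ y_u-(t-u)/\tau\}+0.1\qquad(f+\delta\le u\le t). \tag{10}
$$
We can now check that every forbidden switch has zero activation on $[t_j,t^*]$.

- If $\sigma_j=0$, then $y\le5.5$ throughout, so $\alpha_{\mathsf b_j}=0$.
- The switch $\mathsf c_j$ can fire only after $y$ has returned below $2$. From then on, (10) keeps $y\le2.1$. So $\alpha_{\mathsf a_{j+1}}=0$ throughout, if $j<K$.
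- Every other forbidden switch has a zero gate.

By (a), no forbidden switch fires at time $t^*$. Therefore $t^*=t_{j+1}$.

By (10), we have $y\le1$ from time $f+\delta+10\tau\le t_j+22\tau$ until $t_{j+1}=t_j+30\tau$. During this time $\mathsf c_j$ is armed, so by (b) and (c) it is on at time $t_{j+1}$. Finally, (e) and Lemma 7 on $[-2,-1/2]$ give $y_{t_{j+1}}\ge-0.6$. This proves $(I_{j+1})$.

**Step 5: the final interval.** From time $t_{K+1}$ on, all wanted switches stay above $5s$ by (b). The gates of the unwanted switches therefore vanish, and these switches stay below $r$ by (a).

Since $\lambda=1$, the drift of $x_0$ is given by (5). Apply Lemma 7 to $y$, with $v=m/\ell$, on the interval corresponding to $x_0\in[0,7m/4]$. Apply its mirror on the interval corresponding to $x_0\in[4m,5m]$. For all $t\in[t_{K+1}+\tau,T]$ we obtain
$$
\frac{7m}4-\frac\ell{10}\le x_0\le4m+\frac\ell{10}.
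$$
Hence $X_t\in R_\sigma$ for all $t\in[32K\tau,T]$. ∎
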